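\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\one}{\mathbf{1}}

\title{Utility volatility and the limits of existence in forward investment-consumption games of many players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
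We study how far the existence theorems of dos Reis and Platonov for relative investment-consumption games extend when the power forward utilities may have volatility. We keep their Merton market and their link $g=f^{1-\kappa}$ between the utility factors, and let $f$ be any positive It\^o process of the market filtration. We take $\kappa>0$, the regime in which their consumption rates can blow up.

For $n$ agents with risk tolerances below $n$, finitely many explicit inequalities are necessary and sufficient for an equilibrium to exist for some choice of consumption weights. For risk tolerances below one we find an explicit ceiling on each consumption rate, which is the best possible bound independent of $\kappa$. It lies strictly above the zero-volatility threshold for every competing agent who bears idiosyncratic risk.

For identical competing agents with risk tolerance $\delta<1$ and independent stocks of Sharpe ratio $\Lambda$, volatility leaves the mean field existence threshold $\beta$ unchanged. Yet if $0<\kappa\beta<(1-\delta)^2\Lambda^2$, the $n$-player threshold exceeds $\beta$ by an amount of exact order $n^{-\zeta}$, where $\zeta(1+\zeta)=2\kappa\beta/((1-\delta)^2\Lambda^2)$. Every exponent in $(0,1)$ occurs.
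\end{abstract}

\section{Introduction}

We study the existence of equilibria in games of investment and consumption whose players use forward performance processes (FPP) of power type. The model has (a) a Merton market with common noise and asset specialisation, (b) benchmarks for both wealth and consumption, (c) a market-risk relative consumption preference $\kappa$, and (d) utilities with volatility. Items (a)--(c) make up the model of dos Reis and Platonov \cite{dRP}. We ask how much (d) adds to their existence results, and where the gain stops.

In \cite{dRP} the utilities of wealth and of consumption carry time factors $f$ and $g=f^{1-\kappa}$, with $f$ differentiable. The equilibrium consumption rate of agent $i$ then solves
\begin{equation}\label{eq:logistic}
\dot c^i=\kappa c^i(c^i-\beta_i),\qquad c^i_0=\lambda_i .
\end{equation}
Here $\lambda_i>0$ is set by the weights that the agents give to consumption, and $\beta_i$ by the remaining parameters. For $\kappa\le0$ the solution is global. For $\kappa>0$ it blows up if $\lambda_i>\beta_i$, and there is then no equilibrium in that class. The passage to utilities with full It\^o dynamics is left open in \cite[Section 6]{dRP}.

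Games of asset specialised managers with many players were solved under classical utility by Lacker and Zariphopoulou \cite{LZ}. Consumption was added by Lacker and Soret \cite{LS}; see also \cite{Fu}. Forward criteria go back to Musiela and Zariphopoulou \cite{MZ}. We refer to \cite{EHM} for It\^o forward utilities of investment and consumption, and to \cite{AGZ} for forward criteria under competition.

The closest later work is by Broux-Quemerais, Matoussi and Zhou \cite{BMZ}. They let an agent's utility load on the common noise and on her own noise, under a structural condition on the drift of the consumption utility. They identify a candidate $n$-player equilibrium and prove its admissibility in a restricted setting. They also give sufficient conditions for admissibility in the mean field game. To our knowledge, no necessary condition valid for all volatilities was available, and it was not known whether volatility can create an equilibrium where \cite{dRP} has none. Non-existence in a classical relative performance game was shown in \cite{FdR}, and a mismatch between finite and mean field games of stopping in \cite{NST}. Both have different causes from those found here.

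We keep $g=f^{1-\kappa}$, take $\kappa>0$, and let each factor load on all the Brownian motions of the market. As in \cite{dRP}, the factors are part of the equilibrium. \textbf{Our contributions are the following.}

(I) If all risk tolerances $\delta_i$ are below $n$, we characterise the parameters for which an equilibrium exists for some $(\lambda_1,\dots,\lambda_n)$. The criterion is explicit and does not involve $\kappa$ (Theorem \ref{th:general}).

(II) If all $\delta_i<1$, we find explicit numbers $\beta_i^\star\ge\beta_i$ such that an equilibrium can exist only if $\lambda_i\le\beta_i^\star$ for all $i$. When these numbers are positive, one does exist if
\[
\sum_{i=1}^n(\lambda_i/\beta_i^\star)^{1/(2\kappa)}\le1
\]
(Theorem \ref{th:box}). The two conditions meet as $\kappa\downarrow0$. We have $\beta_i^\star>\beta_i$ whenever agent $i$ competes and bears idiosyncratic risk. With a single stock, the condition of \cite{dRP} cannot be improved (Corollary \ref{cor:gap}).

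(III) For identical competing agents with $\delta<1$ and independent stocks, volatility does not move the mean field threshold $\beta$. Without volatility the $n$-player threshold converges to $\beta$ at rate $1/n$. With volatility, if $\kappa\beta$ is positive and below an explicit level, the rate is exactly $n^{-\zeta}$ for an explicit $\zeta\in(0,1)$, and $\zeta\to0$ as $\kappa\beta\to0$ (Theorem \ref{th:rate}). Thus no polynomial rate holds across all parameters.

Several tools are borrowed. Testing a set against half-spaces, and staying inside it by moving tangentially, come from repeated games \cite{Bl,FL,Sa} and stochastic target problems \cite{ST}. The barrier used for (III) is an optimised certainty equivalent \cite{BT}. The matching non-existence bound rests on a ratio familiar from the random energy model \cite{De}.

\smallskip
\textbf{Organisation of the paper.} Section \ref{sec:market} sets up the model. Sections \ref{sec:finite} and \ref{sec:mfg} treat the finite-player and mean field games. Section \ref{sec:discussion} interprets the results and Section \ref{sec:open} lists what remains open. The proofs of the theorems are in the appendices.

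\section{Asset specialisation and forward utilities with volatility}\label{sec:market}

\textbf{The market.} Let $n\ge2$ and let $\W=(B,W^1,\dots,W^n)$ be a standard Brownian motion with its augmented filtration. Write $e_0,\dots,e_n$ for the basis of $\bR^{n+1}$. The interest rate is a constant $r$. Agent $i$ trades one stock, with constant excess return $\mu_i$ and volatility vector $s_i=\sigma_ie_0+\nu_ie_i\neq0$. Put $\Lambda_i=\mu_is_i/|s_i|^2$. Let $P_i$ be the orthogonal projection on $\bR s_i$, and $P_i^\perp=I-P_i$.

\textbf{Agents' wealth.} A strategy is a progressively measurable process $(\pi^i,c^i)$ with values in $\bR\times(0,\infty)$. It is \emph{admissible} if $\bE\int_0^t(|\pi^i_s|^2+|c^i_s|^2)\,ds<\infty$ for all $t$. It generates the wealth
\[
\frac{dX^i_t}{X^i_t}=(r+\pi^i_t\mu_i-c^i_t)\,dt+\pi^i_t\,s_i\cdot d\W_t,\qquad X_0^i>0 .
\]

\textbf{Relative performance.} Let $\widetilde X^{(-i)}$ and $\tilde c^{(-i)}$ be the geometric means of $X^j$ and $c^j$ over $j\ne i$. For a competition weight $\theta_i\in[0,1]$, put $\widehat X^i=X^i(\widetilde X^{(-i)})^{-\theta_i}$ and $\hat c^i=c^i(\tilde c^{(-i)})^{-\theta_i}$.

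\textbf{Preferences.} Agent $i$ has a risk tolerance $\delta_i>0$ with $\delta_i\neq1$, a discount rate $\rho_i\ge0$ and a weight $\epsilon_i>0$. With $p_i=1-1/\delta_i$, her utilities and her performance are
\begin{gather*}
U^i(x,t)=f^i_t\,\frac{x^{p_i}}{p_i},\qquad V^i(x,t)=\frac{(f^i_t)^{1-\kappa}}{\epsilon_i}\,\frac{x^{p_i}}{p_i},\\
Q^i_t=e^{-\rho_it}U^i(\widehat X^i_t,t)+\int_0^te^{-\rho_is}V^i(\hat c^i_s\widehat X^i_s,s)\,ds .
\end{gather*}

\begin{definition}[Forward Nash equilibrium]\label{def:nash}
An \emph{equilibrium} consists of admissible strategies $(\pi^i,c^i)$ and strictly positive It\^o processes $f^i$ on $[0,\infty)$ with $f^i_0=1$, such that for every $i$:
\begin{itemize}
\item[i)] $Q^i$ is a local martingale;
\item[ii)] $Q^i$ is a local supermartingale if agent $i$ uses another admissible strategy, while $f^i$ and the strategies of the others are held fixed.
\end{itemize}
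In ii) we disregard deviations for which the integral in $Q^i$ diverges to $-\infty$.
\end{definition}

This is the notion of \cite{dRP}, without the requirement that $f^i$ be differentiable in time. The following is in force throughout.

\begin{assumption}\label{ass:standing}
We have $\kappa>0$, and $\delta_i<n$ for every $i$.
\end{assumption}

\section{The finite player game with utility volatility}\label{sec:finite}

\subsection{Best responses and the consumption dynamics}

Put $a_i=\theta_i(1-\delta_i)$. Let $M$ be the $n\times n$ matrix with $M_{ii}=1$ and $M_{ij}=-a_i/(n-1)$ for $j\ne i$. It is invertible by Lemma \ref{lem:linear} below. Define
\begin{gather*}
N=M^{-1}\mathrm{diag}(\delta_1,\dots,\delta_n),\qquad \lambda_i=\prod_j\epsilon_j^{-N_{ij}},\qquad A_i=P_i+\sum_jN_{ij}P_j^\perp,\\
\ell_i=\sum_jN_{ij}\Lambda_j-\Lambda_i,\qquad
m_i=r+\tfrac12|\Lambda_i|^2+\sum_jN_{ij}\big(\rho_j-r-\tfrac12|\Lambda_j|^2\big).
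\end{gather*}
The map $\epsilon\mapsto\lambda$ is a bijection of $(0,\infty)^n$, so we use $\lambda$ as the parameter. For $\q=(q^1,\dots,q^n)\in(\bR^{n+1})^n$ let
\begin{equation}\label{eq:bw}
\begin{aligned}
w_i(\q)&=\ell_i+P_iq^i+\sum_jN_{ij}P_j^\perp q^j,\\
b_i(\q)&=m_i-\tfrac12|P_iq^i|^2-\tfrac12\sum_jN_{ij}|P_j^\perp q^j|^2 .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:linear}
The matrix $M$ is invertible, and $\q\mapsto(w_i(\q))_{i\le n}$ is an affine bijection of $(\bR^{n+1})^n$.
\end{lemma}

\begin{proof}
We have $1-n<a_i<1$. Hence $k_i=a_i/(n-1+a_i)<1/n$, and
\[
(Mx)_i=\Big(1+\frac{a_i}{n-1}\Big)\Big(x_i-k_i\sum_jx_j\Big),
\]
where the first factor is positive. If $Mx=0$, then $\sum_j x_j=(\sum_i k_i)\sum_j x_j$. So $\sum_j x_j=0$, and then $x=0$.

Let $\q$ be in the kernel of the linear part of $w$. Put $v_i=P_iq^i$ and $\bar v=\sum_jv_j$. Then $(Mv)_i=-\delta_iP_i^\perp q^i$, and applying $P_i$ gives $v_i=k_iP_i\bar v$. Therefore $|\bar v|^2=\sum_ik_i|P_i\bar v|^2$, which forces $\bar v=0$. It follows that $v_i=0$ and $P_i^\perp q^i=0$ for all $i$.
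\end{proof}

\begin{proposition}[Simultaneous best responses]\label{prop:reduction}
In every equilibrium the processes $y^i=\kappa^{-1}\log c^i$ have continuous versions, and for some progressively measurable $\q$ that is pathwise locally square integrable,
\begin{equation}\label{eq:sde}
dy^i_t=\big(e^{\kappa y^i_t}-b_i(\q_t)\big)\,dt+w_i(\q_t)\cdot d\W_t,\qquad e^{\kappa y^i_0}=\lambda_i .
\end{equation}
Conversely, let $\q$ be bounded and progressively measurable, and let $y$ solve \eqref{eq:sde} on $[0,\infty)$ and be bounded above by a constant. Then an equilibrium is given by
\begin{equation}\label{eq:recover}
\pi^is_i=\Lambda_i-P_iq^i,\qquad c^i=e^{\kappa y^i},\qquad N\log f=y_0-y .
\end{equation}
\end{proposition}

\begin{proof}
Fix $i$ and drop the index. The processes
\[
F=e^{-\rho t}f\,(\widetilde X^{(-i)})^{-\theta p},\qquad \Gamma=\epsilon^{-1}f^{-\kappa}(\tilde c^{(-i)})^{-\theta p}
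\]
do not depend on the agent's own strategy. With $R=FX^p$ we have $pQ_t=R_t+\int_0^tR_s\Gamma_sc_s^p\,ds$. Write $dF/F=\varphi\,dt+z\cdot d\W$ and $v=\pi s_i$. The drift of $Q$ is
\[
R\Big[\frac\varphi p+r+v\cdot(\Lambda+z)-\frac{|v|^2}{2\delta}-c+\frac{\Gamma c^p}{p}\Big].
\]
The bracket is strictly concave in $(\pi,c)$. Definition \ref{def:nash} holds if and only if, $dt\otimes d\bP$-a.e., the equilibrium strategy maximises the bracket and the maximum is zero. For necessity, use the deviations $(\pi+x,x'c)$ with $x$ and $x'>0$ rational.

The maximiser is $v=\delta(\Lambda+Pz)$, $c=\Gamma^\delta$, and there $\Gamma c^p=c$. Let $q=-(z+pv)$, which is minus the volatility of $R$. As $1+\delta p=\delta$, the equilibrium conditions become
\begin{equation}\label{eq:foc}
\begin{gathered}
\pi^is_i=\Lambda_i-P_iq^i,\qquad \frac{dR^i}{R^i}=-c^i\,dt-q^i\cdot d\W,\\
(M\log c)_i=-\delta_i\log\epsilon_i-\kappa\delta_i\log f^i .
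\end{gathered}
\end{equation}
The third says that $y=\kappa^{-1}\log\lambda-N\log f$. The first two give
\begin{align*}
d\log X^i&=\big(r-c^i+\tfrac12|\Lambda_i|^2-\tfrac12|P_iq^i|^2\big)dt+(\Lambda_i-P_iq^i)\cdot d\W,\\
d\log(R^i/X^i)&=-\big(r+\tfrac12|\Lambda_i|^2+\tfrac12|P_i^\perp q^i|^2\big)dt-(\Lambda_i+P_i^\perp q^i)\cdot d\W .
\end{align*}
The definition of $R^i$ reads $\delta_i\log f^i=(M\log X)_i+\delta_i(\rho_it+\log(R^i/X^i))$, that is,
\begin{equation}\label{eq:f}
N\log f=\log X+N\big(\rho t+\log(R/X)\big).
\end{equation}
Taking differentials yields \eqref{eq:sde}.

For the converse, take $\pi$ and $c$ from \eqref{eq:recover}. They are bounded, hence admissible. Define $R^i$ by the second equation of \eqref{eq:foc} with $R^i_0=(\widehat X^i_0)^{p_i}$, and define $f$ by \eqref{eq:f}. Then $f^i_0=1$, and \eqref{eq:sde} shows that $y+N\log f$ is constant. So all of \eqref{eq:foc} holds.
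\end{proof}

\subsection{The equilibrium without volatility}

By \eqref{eq:foc}, the factors have no volatility exactly when all $w_i(\q_t)$ vanish. By Lemma \ref{lem:linear} this singles out one constant $\q^\circ$, with constant portfolios $\pi_i^\circ$. Put
\[
\beta_i=b_i(\q^\circ).
\]
Then \eqref{eq:sde} reduces to \eqref{eq:logistic}. We recover the result of \cite{dRP}: an equilibrium without volatility exists if and only if $\lambda_i\le\beta_i$ for all $i$. (We include the boundary case $\lambda_i=\beta_i$, where $c^i$ is constant.)

\subsection{The existence region}

Let $\Delta$ be the simplex of probability vectors in $\bR^n$. For $\alpha\in\Delta$ a subscript $\alpha$ denotes an average, so that $m_\alpha=\sum_i\alpha_im_i$, and likewise for $\ell_\alpha,A_\alpha,b_\alpha,w_\alpha$. Define
\[
\cC=\{\alpha\in\Delta:\ N^\top\alpha\ge0\},\qquad H(\alpha)=m_\alpha-\tfrac12\,\ell_\alpha\cdot A_\alpha^{-1}\ell_\alpha\quad(\alpha\in\cC).
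\]
We show in Appendix \ref{app:A} that $A_\alpha$ is positive definite on $\cC$. Neither $\cC$ nor $H$ depends on $\kappa$ or $\lambda$.

\begin{theorem}\label{th:general}
Let Assumption \ref{ass:standing} hold.
\begin{itemize}
\item[i)] In every equilibrium, $\prod_i(c^i_t)^{\alpha_i}\le H(\alpha)$ a.s., for all $t\ge0$ and $\alpha\in\cC$.
\item[ii)] Suppose that $H>0$ on $\cC$. There are $\gamma,h>0$, independent of $\kappa$ and $\lambda$, such that an equilibrium exists whenever $\sum_i(\lambda_i/h)^{\gamma/\kappa}\le1$. Its strategies and the volatilities of $\log f^i$ are bounded.
\end{itemize}
In particular, for each $\kappa>0$, an equilibrium exists for some $\lambda$ if and only if $H>0$ on $\cC$.
\end{theorem}

\begin{remark}
Since $H(\alpha)=\min_q\{m_\alpha+\ell_\alpha\cdot q+\frac12q\cdot A_\alpha q\}$, the function $H$ is concave. Its positivity need only be checked at the vertices of the polytope $\cC$. If all $\delta_i>1$, then $M$ has non-negative entries and these vertices are its normalised rows.
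\end{remark}

When all agents are more risk averse than the logarithmic investor, the constants become explicit.

\begin{theorem}\label{th:box}
Let $\kappa>0$ and $\delta_i<1$ for all $i$, and put
\[
\beta_i^\star=m_i-\tfrac12\,\ell_i\cdot A_i^{-1}\ell_i .
\]
\begin{itemize}
\item[i)] In every equilibrium, $c^i_t\le\beta_i^\star$ a.s., for all $t$ and $i$. In particular $\lambda_i\le\beta_i^\star$.
\item[ii)] If all $\beta_i^\star>0$ and $\sum_i(\lambda_i/\beta_i^\star)^{1/(2\kappa)}\le1$, there is an equilibrium in which the strategies and the volatilities of $\log f^i$ are bounded.
\end{itemize}
Consequently, if $\lambda_i<\beta_i^\star$ for all $i$, an equilibrium exists for all sufficiently small $\kappa>0$.
\end{theorem}

Both theorems are proved in Appendix \ref{app:A}. We end the section by comparing the two thresholds.

\begin{corollary}\label{cor:gap}
Let $\kappa>0$ and $\delta_j<1$ for all $j$. Then $\beta_i^\star\ge\beta_i$, and:
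\begin{itemize}
\item[i)] if $\theta_i>0$ and $\nu_i\pi_i^\circ\ne0$, then $\beta_i^\star>\beta_i$;
\item[ii)] if $\theta_i=0$, then $\beta_i^\star=\beta_i$;
\item[iii)] if $\nu_j=0$ for all $j$, as in the single stock case, then an equilibrium exists if and only if $\lambda_j\le\beta_j$ for all $j$.
\end{itemize}
\end{corollary}

\begin{proof}
See Step 6 of Appendix \ref{app:A}.
\end{proof}

\section{The mean field game and the convergence of the threshold}\label{sec:mfg}

We now let $n$ grow in a homogeneous population.

\begin{assumption}\label{ass:identical}
All agents share the parameters $\delta\in(0,1)$, $\theta\in(0,1]$, $\rho\ge0$ and $\epsilon,\mu,\nu>0$, which do not depend on $n$. The stocks are independent, that is, $\sigma=0$.
\end{assumption}

Put $\Lambda=\mu/\nu$, $a=\theta(1-\delta)$ and
\begin{gather*}
\delta_*=\frac{\delta}{1-a}\in(\delta,1],\qquad D=(1-\delta)\Lambda,\\
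m=r+\tfrac12\Lambda^2+\delta_*\big(\rho-r-\tfrac12\Lambda^2\big),\qquad \beta=m-\tfrac12D^2 .
\end{gather*}
For every $n$ we have $N\one=\delta_*\one$, so $m_i=m$ and $\lambda_i=\lambda:=\epsilon^{-\delta_*}$. The threshold without volatility, computed in Appendix \ref{app:B}, is
\begin{equation}\label{eq:betan}
\beta_i=\beta-\frac{\delta_*\theta^2D^2}{2(n-1)} .
\end{equation}

\subsection{The mean field equilibrium}

The generic agent observes $\W=(B,W)$, and her stock is driven by $W$. Write $\bE^B$ for conditional expectation given $\cF^B_t$, the history of $B$. Following \cite{dRP}, a \emph{mean field equilibrium} is a triple $(\pi,c,f)$ that satisfies Definition \ref{def:nash} against the benchmarks $\exp\bE^B[\log X_t]$ and $\exp\bE^B[\log c_t]$ which it generates. These are held fixed under deviations. So that the conditional means are well behaved, we ask that $\log c_t$ be integrable. We also ask that the drift and the squared volatility of $\log f$ be $dt\otimes d\bP$-integrable on bounded intervals.

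\subsection{The exact rate}

Let $\lambda_n^\star$ be the supremum of those $\lambda$ for which the $n$-player game has an equilibrium.

\begin{theorem}\label{th:rate}
Let $\kappa>0$ and let Assumption \ref{ass:identical} hold.
\begin{itemize}
\item[i)] A mean field equilibrium exists if and only if $\lambda\le\beta$.
\item[ii)] Suppose that $0<\kappa\beta<D^2$, and let $\zeta\in(0,1)$ solve
\begin{equation}\label{eq:zeta}
\zeta(1+\zeta)=\frac{2\kappa\beta}{D^2}.
\end{equation}
There are $C_1,C_2>0$ such that, for all large $n$, the $n$-player game has an equilibrium if $\lambda\le\beta+C_1n^{-\zeta}$, and has none if $\lambda>\beta+C_2n^{-\zeta}$.
\item[iii)] If $\kappa\beta=D^2$ then $\lambda_n^\star-\beta=O(n^{-1}\log n)$. If $\kappa\beta>D^2$ then $\lambda_n^\star-\beta=O(n^{-1})$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

For small $\kappa$ the two games disagree even in exponentially large populations.

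\begin{corollary}\label{cor:exp}
Let Assumption \ref{ass:identical} hold, and suppose that
\[
\beta<\lambda<\beta_\infty^\star:=\beta+\frac{D^2}{2}\,\frac{\delta_*-\delta}{1+\delta_*-\delta}.
\]
There are $n_0$ and $C>0$ such that, for every $\kappa>0$, the $n$-player game has an equilibrium whenever $n_0\le n\le e^{C/\kappa}$, while the mean field game has none.
\end{corollary}

\begin{proof}
By \eqref{eq:betastarn} below, $\beta_i^\star\to\beta_\infty^\star$. Fix $\beta'\in(\lambda,\beta^\star_\infty)$, and $n_0$ such that $\beta_i^\star\ge\beta'$ for $n\ge n_0$. Theorem \ref{th:box} ii) applies as long as $n\le(\beta'/\lambda)^{1/(2\kappa)}$. The last claim is Theorem \ref{th:rate} i).
\end{proof}

\section{A discussion and an example}\label{sec:discussion}

\subsection*{Equilibria that need volatility}

Under Assumption \ref{ass:identical} take $n=2$, $\delta=\frac12$ and $\theta=1$. Then $\lambda=1/\epsilon$, and \eqref{eq:betan} and \eqref{eq:betastarn} give
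\[
\beta_i=\rho-\frac{\Lambda^2}{4},\qquad \beta_i^\star=\rho-\frac{\Lambda^2}{8}.
\]
Suppose that $\Lambda^2/8<\rho\le\Lambda^2/4$. There is then no equilibrium without volatility, for any $\epsilon$ and any $\kappa>0$. With volatility there is one whenever $\lambda\le4^{-\kappa}(\rho-\Lambda^2/8)$. If $\rho\le\Lambda^2/8$, no volatility helps.

\subsection*{The mechanism}

An agent who ignores the others gains nothing from volatility, because her own consumption rate must become riskless at its ceiling. A competing agent is in a different position. The drift of her consumption depends on the risks that her rivals take, and the rivals may be far from their own ceilings. The agents can therefore take turns in holding one another back from blow-up.

In the equilibrium of Theorem \ref{th:box} all the $q^i$ coincide. The realised utilities from wealth thus share a single percentage volatility. That volatility is chosen in favour of the agents who are currently nearest to their ceilings.

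\subsection*{The exponent $\zeta$}

The proof of Theorem \ref{th:rate} suggests the following reading. The population can support a few agents, but not all at once. The scenario that is dangerous for agent $i$ has likelihood ratio $\exp(-DW^i_t-D^2t/2)$. She stands out from the crowd only when this ratio reaches order $n$. Under that scenario, the expected discount at rate $\kappa\beta$ until the ratio hits $n$ is $n^{-\zeta}$.

Convergence is slowest for $\kappa$ near zero. This is the range that \cite{dRP} connects with empirical estimates of the elasticity of intertemporal substitution.

\section{Open questions}\label{sec:open}

For fixed $\kappa$ and $n$, Theorem \ref{th:box} places the set of feasible $\lambda$ between an $\ell^{1/(2\kappa)}$ ball and a box. We do not know its exact boundary. Theorem \ref{th:general} leaves out risk tolerances $\delta_i\ge n$. Theorem \ref{th:rate} leaves out correlated stocks and heterogeneous types.

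Our constructions let $f^i$ load on the noises of the competitors. If it may load only on $B$ and $W^i$, as in \cite{BMZ}, all our non-existence statements remain true, but they may no longer be sharp.

\appendix

\section{Proofs of Theorems \ref{th:general} and \ref{th:box}}\label{app:A}

We begin with a one-dimensional bound.

\begin{lemma}\label{lem:blowup}
Let $dY=\varphi\,dt+w\cdot d\W$ be a real It\^o process on $[0,\infty)$. Suppose that, for constants $K\in\bR$, $\gamma>0$ and a constant vector $\bar q$,
\[
\varphi\ge e^{\kappa Y}-K+\bar q\cdot w+\tfrac\gamma2|w|^2 .
\]
Then $e^{\kappa Y_t}\le K$ for all $t$, a.s.
\end{lemma}

\begin{proof}
Otherwise there are $t_0$ and $u_0$ such that $e^{\kappa u_0}>K$ and the event $E=\{Y_{t_0}>u_0\}$ has positive probability. The solution of $\dot u=e^{\kappa u}-K$, $u(t_0)=u_0$, tends to $+\infty$ at a finite time $T$. As $Y$ is continuous on $[t_0,T]$, the time $T'=\inf\{t\ge t_0:Y_t\le u(t)\}$ is a.s.\ less than $T$.

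Let $\bQ\sim\bP$ on $\cF_T$ make $\W_t+\bar qt$ a Brownian motion. On $E$ and for $t_0\le t\le T'$, the process $L=e^{-\gamma(Y-u)}$ lies in $(0,1]$. Its $\bQ$-drift is at most $-\gamma L(e^{\kappa Y}-e^{\kappa u})\le0$. Hence $\bE_\bQ[1_EL_{T'}]\le\bE_\bQ[1_EL_{t_0}]$. This is impossible, since $L_{t_0}<1=L_{T'}$ on $E$.
\end{proof}

\emph{Step 1. Averaging over the agents.} For $\alpha\in\Delta$ put $\omega=N^\top\alpha$ and $G_j=\alpha_jP_j+\omega_jP_j^\perp$. By \eqref{eq:bw},
\begin{equation}\label{eq:avg}
w_\alpha(\q)=\ell_\alpha+\sum_jG_jq^j,\qquad b_\alpha(\q)=m_\alpha-\tfrac12\sum_jq^j\cdot G_jq^j,\qquad A_\alpha=\sum_jG_j .
\end{equation}
Let $\alpha\in\cC$, so that each $G_j$ is positive semidefinite. If $A_\alpha e=0$, then $G_je=0$ for all $j$, and $e\cdot w_\alpha(\q)$ does not depend on $\q$. By Lemma \ref{lem:linear} this forces $e=0$. Thus $A_\alpha$ is positive definite.

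Put $\bar q=\bar q(\alpha)=-A_\alpha^{-1}\ell_\alpha$. Then $w_\alpha(\q)=\sum_jG_j(q^j-\bar q)$, and completing the square gives
\begin{equation}\label{eq:square}
b_\alpha(\q)+\bar q\cdot w_\alpha(\q)=H(\alpha)-\tfrac12\sum_j(q^j-\bar q)\cdot G_j(q^j-\bar q).
\end{equation}

\emph{Step 2. Proof of Theorem \ref{th:general} i).} By the Cauchy--Schwarz inequality, the sum in \eqref{eq:square} is at least $|w_\alpha(\q)|^2/\|A_\alpha\|$. In an equilibrium, $Y=\sum_i\alpha_iy^i$ has volatility $w_\alpha$. By \eqref{eq:sde} and Jensen's inequality, its drift satisfies
\[
\sum_i\alpha_ic^i-b_\alpha\ \ge\ e^{\kappa Y}-H(\alpha)+\bar q\cdot w_\alpha+\frac{|w_\alpha|^2}{2\|A_\alpha\|}.
\]
Lemma \ref{lem:blowup} gives the claim.

\emph{Step 3. A barrier.} Given $\gamma,h_1,\dots,h_n>0$, let
\[
\Phi(y)=\frac1\gamma\log\sum_i\big(e^{\kappa y^i}/h_i\big)^{\gamma/\kappa},\qquad \alpha(y)=\nabla\Phi(y)\in\Delta .
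\]
Then $c^i\le h_ie^{\kappa\Phi}$ and $\nabla^2\Phi=\gamma(\mathrm{diag}(\alpha)-\alpha\alpha^\top)$. Suppose that $y$ solves \eqref{eq:sde} on a stochastic interval, with a bounded control for which, at $\alpha=\alpha(y_t)$,
\begin{equation}\label{eq:tangent}
w_\alpha(\q_t)=0,\qquad b_\alpha(\q_t)-\frac\gamma2\sum_i\alpha_i|w_i(\q_t)|^2\ge\sum_i\alpha_ih_i .
\end{equation}
By It\^o's formula, $\Phi(y_t)$ is absolutely continuous and
\[
\frac{d}{dt}\Phi(y_t)\le\sum_i\alpha_i(c^i_t-h_i)\le\big(e^{\kappa\Phi(y_t)}-1\big)\sum_i\alpha_ih_i .
\]
If $\sum_i(\lambda_i/h_i)^{\gamma/\kappa}\le1$, then $\Phi(y_0)\le0$, and Gronwall's lemma gives $\Phi(y_t)\le0$ throughout. So $c^i\le h_i$, the coefficients of \eqref{eq:sde} stay bounded, and $y$ cannot explode. By Proposition \ref{prop:reduction}, it remains to construct controls that satisfy \eqref{eq:tangent}.

\emph{Step 4. Proof of Theorem \ref{th:general} ii).} We claim that for every $\alpha\in\Delta$ there is $\q$ with $w_\alpha(\q)=0$ and $b_\alpha(\q)>0$. If $\alpha\in\cC$, take $q^j=\bar q(\alpha)$ for all $j$ and use \eqref{eq:square}.

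Let $\alpha\notin\cC$. We first find $x\in\bR^n$ with
\[
\sum_j\omega_jx_j=0,\qquad \sum_j\omega_jx_j^2<0 .
\]
If two entries $\omega_j,\omega_k$ are negative, take $x_j=1/\omega_j$, $x_k=-1/\omega_k$ and the other entries zero. Suppose instead that only $\omega_k$ is negative, and put $\Omega=\sum_{j\ne k}\omega_j$. From $\alpha=M^\top\mathrm{diag}(\delta)^{-1}\omega$ and $-a_j/\delta_j=\theta_jp_j\le1-1/n$ we get
\[
0\le\alpha_k=\frac{\omega_k}{\delta_k}+\frac1{n-1}\sum_{j\ne k}\theta_jp_j\omega_j\le\frac{\omega_k}{\delta_k}+\frac\Omega n .
\]
As $\delta_k<n$, this gives $0<|\omega_k|<\Omega$. So $x_k=-1/\omega_k$ and $x_j=1/\Omega$ for $j\ne k$ will do.

There is a unit vector $e\in\bR^{n+1}$ orthogonal to $s_1,\dots,s_n$, and it satisfies $G_je=\omega_je$. Take $q^j=q^{\circ j}+ux_je$. By \eqref{eq:avg}, $w_\alpha(\q)=0$ for every real $u$, while $b_\alpha(\q)\to+\infty$ as $u\to\infty$. This proves the claim.

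By Lemma \ref{lem:linear}, there is a unique point $\Pi(\q,\alpha)$ with $w_i(\Pi(\q,\alpha))=w_i(\q)-w_\alpha(\q)$ for all $i$. It is affine in $\alpha$ and satisfies $w_\alpha(\Pi(\q,\alpha))=0$. It equals $\q$ when $w_\alpha(\q)=0$. By the claim and the compactness of $\Delta$, there are $h>0$ and finitely many points $\q_l$ such that the functions $g_l(\alpha)=b_\alpha(\Pi(\q_l,\alpha))$ satisfy $\max_lg_l\ge3h$ on $\Delta$. Choose $\gamma>0$ with $\frac\gamma2|w_i(\Pi(\q_l,\alpha))|^2\le h$ for all $i,l,\alpha$. None of these choices involves $\kappa$ or $\lambda$.

Take $h_i=h$ in Step 3. At time zero, select the first $l$ with $g_l(\alpha(y))\ge3h$. Solve \eqref{eq:sde} with the smooth bounded feedback $\Pi(\q_l,\alpha(y))$ until $g_l(\alpha(y))$ falls to $2h$. Then select again in the same way, and continue. Condition \eqref{eq:tangent} holds at all times.

The switching times cannot accumulate. At a finite accumulation time $y$ would have a limit, because its coefficients are bounded. But between any two consecutive switches, one of the finitely many continuous functions $g_l\circ\alpha$ changes by at least $h$. This completes the proof of Theorem \ref{th:general}.

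\emph{Step 5. Proof of Theorem \ref{th:box}.} Now $0\le a_i<1$, so $M^{-1}=\sum_{k\ge0}(I-M)^k$ has non-negative entries. Hence $N$ has non-negative entries and $\cC=\Delta$. Part i) is Theorem \ref{th:general} i) at the vertices of $\Delta$.

For part ii), note that $(M\one)_i=1-a_i\ge\delta_i$. So $N\one\le\one$, and $0<A_i\le2I$ as quadratic forms. In Step 3 take $\gamma=\frac12$, $h_i=\beta_i^\star$, and the smooth bounded feedback $q^j=\bar q(\alpha(y))$ for all $j$. Then $w_i=\ell_i+A_i\bar q$, so $w_\alpha=0$. Moreover
\[
b_i+\bar q\cdot w_i=m_i+\ell_i\cdot\bar q+\tfrac12\bar q\cdot A_i\bar q
=\beta_i^\star+\tfrac12w_i\cdot A_i^{-1}w_i\ge\beta_i^\star+\tfrac14|w_i|^2 .
\]
Averaging with the weights $\alpha_i$ gives \eqref{eq:tangent}.

\emph{Step 6. Proof of Corollary \ref{cor:gap}.} Use \eqref{eq:square} with $\q=\q^\circ$ and with $\alpha$ the $i$-th vertex of $\Delta$:
\[
\beta_i^\star-\beta_i=\tfrac12|P_i(q^{\circ i}-\bar q)|^2+\tfrac12\sum_jN_{ij}|P_j^\perp(q^{\circ j}-\bar q)|^2\ge0 .
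\]

i) If $\theta_i>0$, then $N_{ij}>0$ for all $j$. Equality would force $\bar q=q^{\circ i}$ and $q^{\circ j}-q^{\circ i}\in\bR s_j$ for all $j$. Since the factors have no volatility under $\q^\circ$,
\[
q^{\circ j}=-p_j\Big(\pi_j^\circ s_j-\frac{\theta_j}{n-1}\sum_{k\ne j}\pi_k^\circ s_k\Big).
\]
For $j\ne i$ this gives $(q^{\circ j}-q^{\circ i})\cdot e_i=\big(p_i+\frac{\theta_jp_j}{n-1}\big)\nu_i\pi_i^\circ$. This is not zero, because $p_i,p_j<0$. As $s_j\cdot e_i=0$, equality is impossible.

ii) If $\theta_i=0$, then $N_{ij}=0$ for $j\ne i$. So $w_i(\q^\circ)=0$ reads $\ell_i+A_iq^{\circ i}=0$, that is, $q^{\circ i}=\bar q$.

iii) If all $\nu_j=0$, then $\ell_j\in\bR e_0$, $A_je_0=e_0$ and $q^{\circ j}=-\ell_j$. Hence $\beta_j=m_j-\frac12|\ell_j|^2=\beta_j^\star$. Necessity follows from Theorem \ref{th:box} i), and sufficiency from \eqref{eq:logistic}. \qed

\section{Proof of Theorem \ref{th:rate}}\label{app:B}

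\emph{Step 0. The coefficients.} Under Assumption \ref{ass:identical},
\[
N=dI+k\one\one^\top,\qquad d=\frac{\delta}{1+a/(n-1)},\qquad k=\frac{\delta_*-d}{n}\in\Big(0,\frac{\delta_*}{n}\Big).
\]
Write $\bar e=e_1+\dots+e_n$, and $q^i=(D+\tau_i)e_i+u_i$ with $u_i\perp e_i$. Then \eqref{eq:bw} becomes
\begin{equation}\label{eq:sym}
\begin{aligned}
b_i&=\beta-D\tau_i-\tfrac12\tau_i^2-\tfrac d2|u_i|^2-\tfrac k2\sum_j|u_j|^2,\\
w_i&=\big(\tau_i+(d-\delta)\Lambda\big)e_i+k\Lambda\bar e+d\,u_i+k\sum_ju_j .
\end{aligned}
\end{equation}
We have $k(1-a)=da/(n-1)=\delta-d$ and $\theta D=a\Lambda$. So all $w_i$ vanish for $\tau_i=0$ and $u_i=-\theta D(\bar e-e_i)/(n-1)$, which gives \eqref{eq:betan}. The matrix $A_i$ is diagonal, with entry $1+(n-1)k$ on $e_i$ and entry $\delta_*-k$ on $e_j$ for $j\ne0,i$. Therefore
\begin{equation}\label{eq:betastarn}
\beta_i^\star=m-\frac{\Lambda^2}{2}\Big(\frac{(1-d-k)^2}{1+(n-1)k}+\frac{(n-1)k^2}{\delta_*-k}\Big)\ \xrightarrow[n\to\infty]{}\ m-\frac{D^2}{2(1+\delta_*-\delta)}=\beta_\infty^\star .
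\end{equation}

\emph{Step 1. The mean field game.} The proof of Proposition \ref{prop:reduction} applies with $M$ replaced by the operator $I-a\bE^B$, and $N$ by $\delta I+(\delta_*-\delta)\bE^B$. Under our integrability conditions, $\bE^B$ commutes with the $dt$ and $dB$ integrals and annihilates the $dW$ integrals. Writing $q=(D+\tau)e_1+ue_0$, we obtain $c_0=\lambda$ and $dy=(e^{\kappa y}-b)\,dt+w\cdot d\W$, where
\begin{align*}
b&=\beta-D\tau-\tfrac12\tau^2-\tfrac12\big(\delta u^2+(\delta_*-\delta)\bE^B[u^2]\big),\\
w&=\tau e_1+\big(\delta u+(\delta_*-\delta)\bE^B[u]\big)e_0 .
\end{align*}
As $\delta_*\le1$, Jensen's inequality gives $b+De_1\cdot w\le\beta-\frac12|w|^2$. Lemma \ref{lem:blowup} yields $\lambda\le\beta$. Conversely, if $\lambda\le\beta$, the choice $\tau=u=0$ gives the logistic equilibrium of \cite{dRP}. This proves i).

From now on $\beta>0$, and $\zeta>0$ solves \eqref{eq:zeta}. Put $\eta^i=y^i-\kappa^{-1}\log\beta$, so that $c^i=\beta e^{\kappa\eta^i}$. All $\eta^i$ start from $\eta_0=\kappa^{-1}\log(\lambda/\beta)$. Constants $C$ may change from line to line, and never depend on $n$ or $\lambda$.

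\emph{Step 2. Non-existence.} Take any $n$-player equilibrium. By Theorem \ref{th:box}, $c^i\le\beta_i^\star\le m$, so $\eta^i\le C$. Put $x=k\sum_ju_j$ and $x_i=x\cdot e_i$. Since $nk\le1$, we have $k\sum_j|u_j|^2\ge|x|^2$. Also $d+k-\delta\le1/n$. Thus \eqref{eq:sym} gives
\[
b_i+Dw_i\cdot e_i\le\beta+\frac{D\Lambda}{n}+Dx_i-\tfrac12|x|^2 .
\]
Define
\[
Z^i_t=e^{-DW^i_t-D^2t/2},\qquad \bar Z=\frac1n\sum_iZ^i,\qquad \Theta=\frac{\sum_i(Z^i)^2}{n\sum_iZ^i}\le\bar Z,\qquad J_t=\frac{e^{-\kappa\beta t}}{n}\sum_iZ^i_t\eta^i_t .
\]
The drift of $Z^i\eta^i$ is $Z^i(c^i-b_i-Dw_i\cdot e_i)$, and $c^i\ge\beta+\kappa\beta\eta^i$. Maximising over $x$ gives $\frac1n\sum_iZ^i(Dx_i-\frac12|x|^2)\le\frac12D^2\Theta$. Hence
\[
J_t+\int_0^te^{-\kappa\beta s}\Big(\frac{D\Lambda}{n}\bar Z_s+\frac{D^2}{2}\Theta_s\Big)ds
\]
is a local submartingale. On $[0,T]$ it is bounded above by the integrable variable $C\sup_{t\le T}\bar Z_t$. By Fatou's lemma its mean at $T$ is at least $\eta_0$. Since $\bE J_T\le Ce^{-\kappa\beta T}$, letting $T\to\infty$ gives
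\begin{equation}\label{eq:dual}
\eta_0\le\frac Cn+\frac{D^2}{2}\int_0^\infty e^{-\kappa\beta t}\,\bE\Theta_t\,dt .
\end{equation}

Let $K_t=\bE[Z^1_t\min(1,Z^1_t/n)]$. We claim that $\bE\Theta_t\le10K_t$. On $\{\bar Z_t\ge\frac12\}$ we have $Z^i/\sum_jZ^j\le2\min(1,Z^i/n)$, so this event contributes at most $2K_t$. On its complement $\Theta_t\le\frac12$. The independent variables $Z^i_t1_{\{Z^i_t\le n\}}$ have mean at least $1-K_t$ and second moment at most $nK_t$. If $K_t\le\frac14$, Chebyshev's inequality gives $\bP(\bar Z_t<\frac12)\le16K_t$; otherwise this bound is trivial. The claim follows.

The process $\log Z^1$ is a Brownian motion with drift. By \eqref{eq:zeta}, the standard formula for its resolvent reads
\[
\int_0^\infty e^{-\kappa\beta t}\,\bP(Z^1_t\in dz)\,dt=\frac{2}{D^2(1+2\zeta)}\min(z^{\zeta},z^{-1-\zeta})\,\frac{dz}{z}.
\]
Consequently
\[
\int_0^\infty e^{-\kappa\beta t}K_t\,dt\le C\Big(\frac1n+\frac1n\int_1^nz^{-\zeta}\,dz+n^{-\zeta}\Big).
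\]
By \eqref{eq:dual}, $\eta_0$ is at most $Cn^{-\zeta}$, $Cn^{-1}\log n$ or $Cn^{-1}$, according as $\zeta<1$, $\zeta=1$ or $\zeta>1$. This proves the non-existence half of ii). Together with \eqref{eq:betan} it also proves iii).

\emph{Step 3. A barrier for $\zeta<1$.} Fix $0<\iota<\min(\zeta,1-\zeta)$ and $L=3/(a^2\iota)$. Define $\phi$ and $\chi$ on $[0,\infty)$ by $\phi(0)=0$ and
\[
\phi'(v)=v^\zeta e^{Lv^\iota},\qquad \chi(v)=v\phi''(v)=(\zeta+L\iota v^\iota)\phi'(v).
\]
On $[0,1]$ we have
\begin{equation}\label{eq:phi}
v^\zeta\le\phi'(v)\le Cv^\zeta,\qquad \chi(v)\le Cv^\zeta,\qquad \frac{v^{1+\zeta}}{2}\le\phi(v)\le\frac{v\phi'(v)}{1+\zeta}.
\end{equation}
Let $\psi$ be the inverse of $\phi'$, extended by zero to the negative axis. Since $\zeta<1$, we have $\phi''(0+)=\infty$, so $\psi\in C^1(\bR)$. The ratio $\chi'/\phi''$ is bounded on bounded sets, so $\chi\circ\psi$ is locally Lipschitz.

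For $h\in(0,1]$, to be fixed later, put
\[
\Phi(\eta)=\max_{\alpha\in\Delta}\Big\{\alpha\cdot\eta-h\sum_i\phi(\alpha_i)\Big\}.
\]
The unique maximiser is $\alpha_i=\psi((\eta^i-s)/h)$, where $s=s(\eta)$ is determined by $\sum_i\alpha_i=1$. By the implicit function theorem, $s$ is $C^1$ with $0\le\partial_is\le1$. As $\nabla\Phi=\alpha$, the function $\Phi$ is $C^2$, and
\begin{equation}\label{eq:hess}
\nabla^2\Phi\,\one=0,\qquad \chi(\alpha_i)\,\partial_{ii}\Phi\le\frac{\alpha_i}{h}.
\end{equation}
The first identity holds because $\Phi(\eta+u\one)=\Phi(\eta)+u$. The second follows from $\psi'=1/(\phi''\circ\psi)$, and is trivial when $\alpha_i=0$.

\emph{Step 4. The feedback.} With $\alpha=\alpha(\eta)$, define
\begin{gather*}
\varrho_i=1-(1-a)\alpha_i\in[a,1],\qquad z_i=-hD\varrho_i\chi(\alpha_i),\qquad x=-\sum_i\alpha_iz_ie_i,\\
\xi=\frac{x-k\Lambda\bar e}{\delta_*-k},\qquad u_i=\xi-\xi_ie_i,\qquad \tau_i=z_i+d\,\xi_i+(\delta-d)\Lambda ,
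\end{gather*}
where $\xi_i=\xi\cdot e_i$. This feedback is bounded and locally Lipschitz, so \eqref{eq:sde} has a strong solution up to explosion.

We have $\sum_ju_j=(n-1)\xi$ and $d+(n-1)k=\delta_*-k$. So \eqref{eq:sym} gives $w_i=x+z_ie_i$, and $\sum_i\alpha_iw_i=0$. By It\^o's formula and the first identity in \eqref{eq:hess}, $\Phi(\eta_t)$ is continuously differentiable, with
\begin{equation}\label{eq:phidot}
\frac{d}{dt}\Phi(\eta_t)=\sum_i\alpha_i(c^i-\beta)+\sum_i\alpha_i(\beta-b_i)+\frac12\sum_iz_i^2\,\partial_{ii}\Phi .
\end{equation}

\emph{Step 5. The barrier holds.} We bound the three terms on $\{\Phi\le0\}$. In this step the constants do not depend on $h$ either. Put $\Sigma=\sum_i\alpha_i^{1+\zeta+\iota}$. As $\iota<\zeta$, \eqref{eq:phi} gives
\[
\sum_i\alpha_i\phi'(\alpha_i)^2\le C\Sigma,\qquad \sum_i\alpha_iz_i^2\le Ch^2\Sigma .
\]

For the first term, $\eta^i=s+h\phi'(\alpha_i)$ whenever $\alpha_i>0$. Hence $\Phi=s+h\sum_j(\alpha_j\phi'(\alpha_j)-\phi(\alpha_j))$. For those $i$, the inequality $\Phi\le0$ gives $\eta^i\le hg_i$, where
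\[
g_i=\phi'(\alpha_i)-\sum_j\big(\alpha_j\phi'(\alpha_j)-\phi(\alpha_j)\big).
\]
The last sum lies between $0$ and $\sum_j\alpha_j\phi'(\alpha_j)$. So $|g_i|\le C$ and, by Jensen's inequality, $\sum_i\alpha_ig_i^2\le C\Sigma$. Also $\sum_i\alpha_ig_i=\sum_i\phi(\alpha_i)$. Using \eqref{eq:phi} and \eqref{eq:zeta},
\[
\sum_i\alpha_i(c^i-\beta)\le h\kappa\beta\sum_i\phi(\alpha_i)+Ch^2\Sigma\le\frac{hD^2}{2}\,\zeta\sum_i\alpha_i\phi'(\alpha_i)+Ch^2\Sigma .
\]

For the second term, $d/(\delta_*-k)=1-a+O(1/n)$. Hence $|\tau_i-\varrho_iz_i|\le C/n$. Moreover $|u_j|^2\le|\xi|^2\le Ch^2\Sigma+C/n$. By \eqref{eq:sym},
\[
\sum_i\alpha_i(\beta-b_i)\le-hD^2\sum_i\alpha_i\varrho_i^2\chi(\alpha_i)+Ch^2\Sigma+\frac Cn .
\]

By \eqref{eq:hess}, the third term is at most $\frac12hD^2\sum_i\alpha_i\varrho_i^2\chi(\alpha_i)$. Adding the three bounds in \eqref{eq:phidot},
\[
\frac{d}{dt}\Phi(\eta_t)\le\frac{hD^2}{2}\sum_i\alpha_i\phi'(\alpha_i)\Big[\zeta(1-\varrho_i^2)-\varrho_i^2L\iota\,\alpha_i^\iota\Big]+Ch^2\Sigma+\frac Cn .
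\]
Now $\zeta(1-\varrho_i^2)\le2\alpha_i\le2\alpha_i^\iota$ and $\varrho_i^2L\iota\ge3$. So the square bracket is at most $-\alpha_i^\iota$. Fix $h$ with $Ch\le D^2/4$. Jensen's inequality gives $\Sigma\ge n^{-\zeta-\iota}$, and therefore
\[
\frac{d}{dt}\Phi(\eta_t)\le-\frac{hD^2}{4}\,n^{-\zeta-\iota}+\frac Cn\qquad\text{on }\{\Phi\le0\}.
\]
The right side is negative for all large $n$, because $\zeta+\iota<1$.

For such $n$, a solution started in $\{\Phi\le0\}$ never leaves this set. On it $\eta^i\le h\phi(1)$, so the coefficients of \eqref{eq:sde} stay bounded and the solution is global. Proposition \ref{prop:reduction} turns it into an equilibrium. Finally,
\[
\Phi(\eta_0\one)=\eta_0-hn\phi(1/n)\le\eta_0-\tfrac h2n^{-\zeta}.
\]
An equilibrium thus exists for every $\lambda\le\beta\exp(\frac12\kappa hn^{-\zeta})$. This proves the existence half of ii), with $C_1=\frac12\kappa\beta h$. \qed

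\begin{thebibliography}{99}
\bibitem{AGZ} M.~Anthropelos, T.~Geng and T.~Zariphopoulou. Competition in fund management and forward relative performance criteria. \emph{SIAM J. Financial Math.} 13 (2022).
\bibitem{BT} A.~Ben-Tal and M.~Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. \emph{Math. Finance} 17 (2007).
\bibitem{Bl} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6 (1956).
\bibitem{BMZ} G.~Broux-Quemerais, A.~Matoussi and C.~Zhou. Optimal investment and consumption under forward utilities with relative performance concerns. arXiv:2506.22514, version of April 2026.
\bibitem{De} B.~Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24 (1981).
\bibitem{dRP} G.~dos Reis and V.~Platonov. Forward utility and market adjustments in relative investment-consumption games of many players. \emph{SIAM J. Financial Math.} 13 (2022). arXiv:2012.01235.
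\bibitem{EHM} N.~El Karoui, C.~Hillairet and M.~Mrad. Consistent utility of investment and consumption: a forward/backward SPDE viewpoint. \emph{Stochastics} 90 (2018).
\bibitem{FdR} C.~Frei and G.~dos Reis. A financial market with interacting investors: does an equilibrium exist? \emph{Math. Financ. Econ.} 4 (2011).
\bibitem{Fu} G.~Fu. Mean field portfolio games with consumption. arXiv:2206.05425.
\bibitem{FL} D.~Fudenberg and D.~K.~Levine. Efficiency and observability with long-run and short-run players. \emph{J. Econom. Theory} 62 (1994).
\bibitem{LS} D.~Lacker and A.~Soret. Many-player games of optimal consumption and investment under relative performance criteria. \emph{Math. Financ. Econ.} 14 (2020).
\bibitem{LZ} D.~Lacker and T.~Zariphopoulou. Mean field and $n$-agent games for optimal investment under relative performance criteria. \emph{Math. Finance} 29 (2019).
\bibitem{MZ} M.~Musiela and T.~Zariphopoulou. Portfolio choice under dynamic investment performance criteria. \emph{Quant. Finance} 9 (2009).
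\bibitem{NST} M.~Nutz, J.~San Martin and X.~Tan. Convergence to the mean field game limit: a case study. \emph{Ann. Appl. Probab.} 30 (2020).
\bibitem{Sa} Y.~Sannikov. Games with imperfectly observable actions in continuous time. \emph{Econometrica} 75 (2007).
\bibitem{ST} H.~M.~Soner and N.~Touzi. A stochastic representation for mean curvature type geometric flows. \emph{Ann. Probab.} 31 (2003).
\end{thebibliography}

\end{document}
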